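# The Competitive Ratio of Differentially Private Routing Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing policy assigns a unit flow to every origin-destination pair in a network. A policy that is chosen without any demand data is perfectly private. Such policies are known as oblivious routings, and their optimal competitive ratio for congestion is $\Theta(\log n)$, even on planar networks. A differentially private algorithm may look at the data, but it is not clear that this improves the ratio.

In this paper, we show that the answer depends on the topology. On general undirected networks, every $(\epsilon,\delta)$-differentially private algorithm with $\epsilon\le1$ and $\delta\le 1/n$ has ratio $\Omega(\log n/\log\log n)$. On planar networks, for $\epsilon\le 1$ and inverse polynomial $\delta\le 1/n$, the optimal ratio is
$$\Theta\big(\min\{\log n,\ \log\log n+\log(1/\epsilon)\}\big).$$
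The upper bound comes from an efficient algorithm that needs no assumption on the capacities or the amount of data. Its main ingredient is a rerouting scheme, built in the dual graph, that converts an additive error of $A$ requests in a demand estimate into a competitive ratio of $O(\log A)$.

## 1 Introduction

Operators of road and communication networks choose routes using records of past requests. These records show where individuals travel, so anything that the operator publishes should reveal little about any one of them. Differential privacy [DMNS06] makes this requirement precise.

Tsao, Gopalakrishnan, Yang and Pavone [TGYP22] observed that a feasible flow cannot be published privately, because its conservation constraints expose the requests. They proposed publishing a *routing policy*, which gives a unit flow for every origin-destination pair, whether or not anyone travels between that pair. For smooth and strongly convex objectives, they showed that a private policy approaches optimality on a fixed network as the number of days of data grows.

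The same object is studied in oblivious routing, where it is chosen with no data at all. Every undirected network on $n$ vertices has a policy whose congestion is within a factor $O(\log n)$ of optimal for every demand [Räc08]. Ignoring the data is therefore a strong baseline with no privacy cost. It is also not obvious how to beat it. In a large network, most pairs may have zero or one request, and a private algorithm cannot tell which.

This suggests the following question. *Measured by the competitive ratio, how much better can a private routing policy be than an oblivious one?*

### 1.1 Statement of Contributions

We answer the question up to a constant factor for planar networks, and up to a factor of $\log\log n$ for general undirected networks.

| Network | Oblivious | Private, $\epsilon\le 1$, $\delta=1/n$ |
|---|---|---|
| General | $\Theta(\log n)$ | $\Omega(\log n/\log\log n)$ (Theorem 1) |
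| Planar | $\Theta(\log n)$ | $\Theta(\min\{\log n,\log\log n+\log\frac1\epsilon\})$ (Theorems 1–3) |

On planar networks, even $\epsilon=1/\log n$ thus gives an exponential improvement. The guarantee holds with probability one on every data set. Under Poisson demand, it extends with high probability to a day that the algorithm has not seen (Theorem 4). The construction also gives a single oblivious policy for a planar network that is $O(\log k)$-competitive on every demand with at most $k$ requests, for all $k\ge2$ at once (Corollary 1).

Our objective is maximum congestion, which is non-smooth and is not covered by [TGYP22]. We make no claim about total travel time. The results are theoretical and the constants are not optimized.

### 1.2 Related Work

Räcke's $O(\log n)$ bound [Räc08] is tight on grids [BL99, MMVW97], and can be attained by a single electrical routing [GHRS26]. To our knowledge, $O(\log n)$ was also the best ratio known for private policies, on planar as well as general networks. For random demands from a known distribution, [HKLR06] prove an $\Omega(\log n/\log\log n)$ lower bound. Our high-girth instance is in the spirit of theirs, and our planar instance uses the diamond graphs of [IW91]. Worst-case link loads under sparse traffic in satellite networks are studied in [RM26].

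Private and data-independent algorithms were compared in [BCK10] for the Steiner tree and traveling salesman problems. For those problems, pure privacy with a small constant $\epsilon$ gives no asymptotic advantage on general metrics. Near-optimal flows and packings under joint differential privacy are computed in [RRUW15, HHRW16, HZ18]. These guarantees have additive errors or capacity requirements that are polynomial in the number $m$ of edges. For example, [HZ18] needs capacities of order $\sqrt m/\epsilon$.

Our demand estimator adapts the relative-error version [GGK+25] of private multiplicative weights [HR10]. The algorithm of [GGK+25] treats a fixed query family, whereas our queries depend on the estimate itself. As in that work, a record is charged only for the successful tests that involve it, an idea due to [KMS21] and developed in [CL23]. Such estimators have polylogarithmic additive error. At unit capacities, this error alone is already larger than Räcke's bound.

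Our rerouting scheme uses planar partitions [KPR93, FT03], routing through cluster centers at doubling scales [Bar96], and the correspondence between congestion in a planar graph and stretch in its dual [Eme09, AF09]. The new step is to stop the dual hierarchy at a scale determined by a demand estimate, and to show that only $O(\log A)$ scales matter when the estimate has additive error $A$.

## 2 Model

In this section we define policies, their competitive ratio and the privacy requirement. We then prove the lower bounds. Appendix A collects the notation.

### 2.1 Network, Demand, and Routing Policies

**Definition 1 (Network and Demand).** A network is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ vertices, $m$ edges and positive capacities $u_e$, scaled so that $\min_e u_e=1$. Let $I$ be the set of ordered pairs of distinct vertices, and let $\mathcal P_i$ be the set of simple paths for $i\in I$. A demand is a vector $D\in\mathbb R_+^I$. If it is integral, $D_i$ counts the requests for pair $i$. For $S\subseteq I$ we write $D(S)=\sum_{i\in S}D_i$.

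**Definition 2 (Routing Policy).** A policy $x$ gives a distribution on $\mathcal P_i$ for each $i\in I$. Let $x_e(i)$ be the probability that the path for $i$ uses $e$. We define
$$\operatorname{cong}(x,D)=\max_{e\in E}\frac{\langle x_e,D\rangle}{u_e},\qquad \operatorname{OPT}(D)=\min_x\operatorname{cong}(x,D).$$

As in [TGYP22] and [Räc08], loads are fractional.

**Remark 1 (Relation to [TGYP22]).** Their data set consists of arrival rates $\Lambda_1,\dots,\Lambda_N$ over periods of $T$ minutes. It corresponds to the integral demand $D=T\sum_t\Lambda_t$. Congestion is homogeneous in the demand, so a ratio for $D$ is also a ratio for the average day. Their networks are directed. If every link is two-way with equal capacities in both directions, directed and undirected congestion differ by a factor of at most 2.

### 2.2 Privacy Requirements

**Definition 3 (Request-Level Privacy).** An algorithm $M$ mapping integral demands to policies is $(\epsilon,\delta)$-differentially private if
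$$\mathbb P[M(D)\in\mathcal E]\le \mathrm e^\epsilon\,\mathbb P[M(D')\in\mathcal E]+\delta$$
for every event $\mathcal E$ and all $D,D'$ with $\|D-D'\|_1=1$. The network is public.

**Definition 4 (Competitive Ratio).** The competitive ratio of $M$ is the least $\alpha$ such that $\mathbb E[\operatorname{cong}(M(D),D)]\le\alpha\operatorname{OPT}(D)$ for every integral $D$.

### 2.3 Limits of Differentially Private Routing

**Theorem 1 (Lower Bounds).** *Let $n$ be sufficiently large, $0<\epsilon\le1$ and $0\le\delta\le1/n$.*

*(a) On some $n$-vertex network with unit capacities, every $(\epsilon,\delta)$-differentially private algorithm has ratio $\Omega(\log n/\log\log n)$.*

*(b) On some planar $n$-vertex network with unit capacities, every such algorithm has ratio $\Omega(\min\{\log n,\log\log n+\log(1/\epsilon)\})$.*

Both parts use many copies of a small instance. Among so many copies, a private algorithm must somewhere overlook a group of about $(\log n)/\epsilon$ requests.

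**Lemma 1.** *Let $n,\epsilon,\delta$ be as in Theorem 1, and let $k\le\min\{n^{1/4},(\ln n)/(16\epsilon)\}$. Let $\Gamma$ be a unit-capacity network with at most $n^{1/4}$ edges and an integral demand $B^0$. For each edge $e$, let $B^e$ be obtained from $B^0$ by adding at most $k$ requests, with $\operatorname{OPT}(B^e)\le2$. Suppose that every policy on $\Gamma$ has congestion at least $\alpha$ on some $B^e$.*

*Then there is an $n$-vertex unit-capacity network, planar if $\Gamma$ is, on which every $(\epsilon,\delta)$-differentially private algorithm $M$ has ratio at least $\alpha/4$.*

*Proof.* Take $t=\lceil\sqrt n\rceil$ disjoint copies of $\Gamma$, add vertices until there are $n$, and connect the components by bridges. A simple path between two vertices of a copy stays in that copy.

Choose edges $e_1,\dots,e_t$ of $\Gamma$ independently and uniformly. Let $D$ place $B^{e_j}$ in copy $j$, so that $\operatorname{OPT}(D)\le2$. Say that a policy *serves* copy $j$ if its congestion there on $B^{e_j}$ is less than $\alpha$. Let $a_j$ be the probability that $M(D)$ serves copies $1,\dots,j$, with $a_0=1$.

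Obtain $D^{(j)}$ from $D$ by replacing the demand in copy $j$ with $B^0$. For fixed $e_1,\dots,e_t$, applying Definition 3 at most $k$ times gives
$$\mathbb P[M(D)\in\mathcal E]\ge \mathrm e^{-\epsilon k}\,\mathbb P[M(D^{(j)})\in\mathcal E]-k\delta,$$
and the same holds with $D$ and $D^{(j)}$ exchanged.

Given $M(D^{(j)})$ and $e_1,\dots,e_{j-1}$, the edge $e_j$ is still uniform. Hence $M(D^{(j)})$ fails to serve copy $j$ with conditional probability at least $n^{-1/4}$. It follows that
$$a_{j-1}-a_j\ge \mathrm e^{-\epsilon k}n^{-1/4}\big(\mathrm e^{-\epsilon k}a_{j-1}-k\delta\big)-k\delta\ge n^{-3/8}a_t-2n^{-3/4}.$$
Summing over $j$ gives $a_t\le n^{-1/8}+2n^{-3/8}\le1/2$. Therefore some value of $D$ has expected congestion at least $\alpha/2$. ∎

*Proof of Theorem 1.* **(a)** Let $k=\lfloor \ln n/(16\ln\ln n)\rfloor$. By [ES63], there is a $2k$-regular graph of girth at least $k$ on $n'\le(2k)^k$ vertices. It has $kn'\le n^{1/4}$ edges. Repeatedly split a component by deleting a cut with fewer than $k$ edges. This deletes fewer than $kn'$ edges in total, so a $k$-edge-connected component $\Gamma$ with at least one edge remains.

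Let $B^0$ have one request between the ends of each edge of $\Gamma$. Let $B^e$ add $k$ copies of the request for $e$. These can be sent along $k$ edge-disjoint paths, so $\operatorname{OPT}(B^e)\le2$.

Fix a policy. If the request for some edge $e$ uses $e$ with probability at least $1/2$, then $B^e$ has congestion at least $k/2$. Otherwise, by the girth bound, every request in $B^0$ has expected path length at least $\frac12+\frac{k-1}2=\frac k2$. The average edge load under any $B^e$ is then at least $k/2$. Apply Lemma 1 with $\alpha=k/2$.

**(b)** Let $\Gamma_0$ be an edge whose ends are its terminals. Form $\Gamma_j$ from a cycle $v_1v_2v_3v_4$ by replacing each edge with a copy of $\Gamma_{j-1}$, and let $v_1,v_3$ be its terminals. By induction, $\Gamma_j$ is series-parallel and has $4^j$ edges. Its terminals are at distance $2^j$ and are joined by $2^j$ edge-disjoint paths.

Set $p=\lfloor\log_2\min\{n^{1/8},(\ln n)/(16\epsilon)\}\rfloor$, $\Gamma=\Gamma_p$, $k=2^p$ and $B^0=0$. For $1\le j\le p$, each edge $e$ lies in exactly one of the copies of $\Gamma_j$ used in the construction. For each such $j$, let $B^e$ have $2^{j-1}$ requests from $v_2$ to $v_4$ in that copy. These requests have edge-disjoint routes through the two copies of $\Gamma_{j-1}$ on the side of the cycle not containing $e$. The routes for different $j$ share no edge, so $\operatorname{OPT}(B^e)\le1$.

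A path in $\Gamma$ from $v_2$ to $v_4$ must cross a copy of $\Gamma_{j-1}$ at each of its two ends. It therefore uses at least $2^j$ of the $4^j$ edges of its copy of $\Gamma_j$. For any policy and a uniformly random $e$, the expected load on $e$ under $B^e$ is thus at least
$$\sum_{j=1}^p 2^{j-1}\cdot\frac{2^j}{4^j}=\frac p2 .$$
Apply Lemma 1 with $\alpha=p/2$. ∎

## 3 Routing Policies for Planar Networks

From now on, $G$ has a fixed plane embedding. In this section we turn an estimate $\widehat D$ of the demand into a policy and a short list of tests. The policy is good for every integral demand that passes the tests. No private data is used here.

### 3.1 Partitions of the Dual Graph

Orient each edge $e$ arbitrarily, and let $f_e$ and $g_e$ be the faces on its left and right. The dual graph $G^*$ has the faces as vertices, and has an edge from $f_e$ to $g_e$ of *length* $u_e$ for each $e$. Distances ignore orientations. A vector in $\mathbb R^E$ can be read as a signed flow in either graph. We write $\omega_P\in\{0,\pm1\}^E$ for the unit flow along a simple path $P$ of $G$.

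We use two standard facts.

* **Planar duality.** For every function $\phi$ on the faces, $e\mapsto\phi(g_e)-\phi(f_e)$ is a circulation in $G$. Every circulation in $G$ is orthogonal to every circulation in $G^*$.
* **Planar partitions** [KPR93, FT03]. There are a constant $\beta_0\ge1$ and a randomized polynomial-time algorithm with the following property. Given $\Delta>0$ and a planar graph with nonnegative edge lengths, it partitions the vertices so that any two vertices in the same part are at distance at most $\Delta$. It separates the ends of an edge of length $l$ with probability at most $\beta_0l/\Delta$.

Let $\beta=4\beta_0$, $\sigma=\lceil3m\ln(2m)\rceil$ and $H=1+\lceil\log_2\sum_eu_e\rceil$.

**Lemma 2.** *In expected polynomial time, one can compute partitions $\Pi_{s,j}$ of the faces, for $1\le s\le\sigma$ and $0\le j\le H$, such that:*

1. *$\Pi_{s,0}$ consists of singletons and $\Pi_{s,H}$ has one part;*
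2. *faces in the same part of $\Pi_{s,j}$ are at distance at most $2^j$ in $G^*$;*
3. *for all $e$ and $j$, the fraction of indices $s$ for which $\Pi_{s,j}$ separates $f_e$ from $g_e$ is at most $\beta u_e/2^j$.*

*Proof.* The cases $j=0$ and $j=H$ are immediate. For any other $j$, replace all lengths at most $2^j/(2m)$ by zero and draw $\sigma$ independent partitions with $\Delta=2^{j-1}$. Restoring the lengths adds at most $2^{j-1}$ to any distance, which gives property 2.

The ends of a zeroed edge are never separated. For any other edge, the separation probability is at most $p_e=2\beta_0u_e/2^j$, and $p_e\ge1/m$. By the Chernoff bound, its separation frequency exceeds $2p_e$ with probability at most $\mathrm e^{-p_e\sigma/3}\le1/(2m)$. So property 3 holds for this $j$ with probability at least $1/2$. We redraw until it does. ∎

### 3.2 Rerouting a Path

Fix a top scale $h\in\{0,\dots,H\}$ and an index $s$. Choose one face in each part as its center. Let $c_j(f)$ be the center of the part of $\Pi_{s,j}$ containing $f$, so that $c_0(f)=f$. Let $\operatorname{sp}(f,f')\in\mathbb Z^E$ be the unit flow along a fixed shortest path from $f$ to $f'$ in $G^*$. Define
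$$\psi_f=\sum_{l=0}^{h-1}\operatorname{sp}\big(c_l(f),c_{l+1}(f)\big),\qquad w_{s,e}=\mathbf 1_e+\psi_{g_e}-\psi_{f_e}.$$
Thus $w_{s,e}$ is an integral unit flow in $G^*$ from $c_h(f_e)$ to $c_h(g_e)$. It is a circulation when these two centers coincide.

**Definition 5 (Level).** The level $\operatorname{lev}(s,e)$ is the largest $j\in\{1,\dots,h\}$ for which $\Pi_{s,j}$ separates $f_e$ from $g_e$. It is $0$ if there is no such $j$.

By Lemma 2 and $u_e\ge1$, level $H$ never occurs, and for uniformly random $s$,
$$\mathbb P[\operatorname{lev}(s,e)=j]\le\beta u_e/2^j\quad\text{for all }j\ge0.\tag{1}$$

**Lemma 3 (Rerouting).**

*(a) For every simple path $P$ in $G$, one can compute a simple path $R_s(P)$ with the same ends such that $\mathbf 1[e\in R_s(P)]\le|\langle\omega_P,w_{s,e}\rangle|$ for all $e$.*

*(b) If a path flow $(y_P)$ has congestion at most $\tau$, then*
$$\sum_Py_P\,|\langle\omega_P,w_{s,e}\rangle|\le\tau\big(u_e+12\cdot2^{\operatorname{lev}(s,e)}\big).$$

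*(c) If $\operatorname{lev}(s,e)<h$, then $\langle\omega_P,w_{s,e}\rangle$ depends only on the ends of $P$.*

*Proof.* (a) Put $\phi(f)=\langle\omega_P,\psi_f\rangle$. Then
$$\langle\omega_P,w_{s,e}\rangle=\omega_P(e)+\phi(g_e)-\phi(f_e).$$
As a function of $e$, this is $\omega_P$ plus an integral circulation in $G$. It is therefore an integral unit flow between the ends of $P$. Let $R_s(P)$ be a simple path between these ends in its support.

(b) Let $j=\operatorname{lev}(s,e)$. The terms with $l>j$ cancel in $\psi_{g_e}-\psi_{f_e}$. The $l$th term of either sum has length at most $2^l+2^{l+1}$. Hence
$$\sum_{e'}u_{e'}|w_{s,e}(e')|\le u_e+2\sum_{l=0}^j3\cdot2^l\le u_e+12\cdot2^j.$$
The claim follows from the triangle inequality and $\sum_{P\ni e'}y_P\le\tau u_{e'}$.

(c) In this case $w_{s,e}$ is a circulation in $G^*$. Two paths with the same ends differ by a circulation in $G$, which is orthogonal to it. ∎

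### 3.3 A Policy from a Demand Estimate

Fix an error parameter $A\ge2$. For $v\ge0$, let $\operatorname{sc}(v)$ be the least $j\in\{0,\dots,H\}$ such that $2^jv\ge A$ or $j=H$.

**Definition 6 (The Procedure Route).** Given $\widehat D\in\mathbb R_+^I$, the procedure $\operatorname{Route}(\widehat D,A)$ returns $(x,\tau,\mathcal F)$, computed as follows. All ties are broken deterministically.

1. Find the least congestion $\tau$ with which all but $A$ units of $\widehat D$ can be routed:
$$\min_{\tau,y,Z\ge0}\ \tau\quad\text{s.t.}\quad \sum_{P\in\mathcal P_i}y_P+Z_i\ge\widehat D_i,\quad\sum_{P\ni e}y_P\le\tau u_e,\quad\sum_iZ_i\le A.\tag{2}$$
Let $(q^*,\ell,\nu)$ be an optimal solution of the dual program
$$\max_{q,\ell,\nu\ge0}\ \langle q,\widehat D\rangle-\nu A\quad\text{s.t.}\quad q_i\le\nu,\quad q_i\le\sum_{e\in P}\ell_e\ \ (P\in\mathcal P_i),\quad\langle\ell,u\rangle\le1.\tag{3}$$

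2. Set $h=\operatorname{sc}(\tau)$. To route pair $i$, the policy $x$ draws $P\in\mathcal P_i$ with probability proportional to $y_P$, or takes a fixed path if these weights vanish. It independently draws a uniform index $s$ and uses $R_s(P)$.

3. For this experiment, define
$$q_{e,j}(i)=\mathbb P[\operatorname{lev}(s,e)\ge j\text{ and }e\in R_s(P)].$$
The test family $\mathcal F$ consists of the nonempty sets $\{i:q(i)>t\}$, where $t\ge0$ and $q$ is $q^*$ or one of the vectors $q_{e,j}$.

For a fixed $e$, the sets $\{s:\operatorname{lev}(s,e)\ge j\}$ are nested, so there are at most $\sigma$ distinct nonzero vectors $q_{e,j}$. Hence
$$|\mathcal F|\le Q:=n^2(m\sigma+1).$$
The procedure runs in polynomial time, using the edge formulation of (2) and flow decomposition.

**Lemma 4 (Guarantee for Route).** *Let $(x,\tau,\mathcal F)=\operatorname{Route}(\widehat D,A)$, let $B$ be an integral demand, and let $C\ge1$.*

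*(a) If $\widehat D(S)\le4B(S)+A$ for all $S\in\mathcal F$, then $\tau\le4\operatorname{OPT}(B)$.*

*(b) If $B(S)\le C(\widehat D(S)+A)$ for all $S\in\mathcal F$, then*
$$\operatorname{cong}(x,B)\le\big(2+12\beta\log_2(48A)\big)\operatorname{OPT}(B)+C(1+28\beta)\max\{\operatorname{OPT}(B),\tau\}.$$

The proof is in Appendix C.1. The lemma is already useful with the estimate $\widehat D=0$.

**Corollary 1 (Oblivious Routing of Few Requests).** *Every planar network has a policy $x$ such that $\operatorname{cong}(x,B)\le O(\log k)\operatorname{OPT}(B)$ for every $k\ge2$ and every integral $B$ with at most $k$ requests.*

*Proof.* For $\widehat D=0$ we have $\tau=0$, $y=0$ and $h=H$, so the policy does not depend on $A$. Apply Lemma 4(b) with $A=k$ and $C=1$. ∎

The graphs $\Gamma_p$ of Section 2.3 show that this dependence on $k$ is optimal.

## 4 Differentially Private Routing on Planar Networks

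It remains to find, privately, an estimate $\widehat D$ that agrees with $D$ on the tests that $\widehat D$ itself generates. Algorithm 1 does this by repeatedly correcting the estimate and recomputing the tests.

Let $0<\epsilon\le1$ and $0<\delta\le1/2$. The algorithm uses the parameters
$$b=\Big\lceil\frac2\epsilon\ln\frac2\delta\Big\rceil,\qquad J=\lceil\log_2(2bn^4)\rceil,\qquad K=4J,\qquad t_{\max}=2JQ(n^2JK+1),$$
$$\eta=\frac{\epsilon}{8(JK+\ln(4/\delta))},\qquad\theta=\frac1\eta\ln\frac{12t_{\max}}\delta,\qquad A=8J\theta.$$
Thus $A=O(\epsilon^{-1}\log^4(n/(\epsilon\delta)))$. Consequently $\log A=O(\rho)$, where
$$\rho:=\log_2\log_2(n/\delta)+\log_2(1/\epsilon).$$

A call $\operatorname{Test}(\gamma)$ uses fresh randomness and *fires* with probability
$$\pi(\gamma)=\begin{cases}0&\text{if }\gamma\le0,\\ 1-\exp\big(-\mathrm e^{\eta(\gamma-\theta)}\big)&\text{if }0<\gamma<2\theta,\\ 1&\text{if }\gamma\ge2\theta.\end{cases}$$

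**Theorem 2 (Privacy Guarantee for Algorithm 1).** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

**Theorem 3 (Performance Guarantee for Algorithm 1).** *For every planar network and every integral demand $D$, the output $x$ of Algorithm 1 satisfies, with probability one,*
$$\operatorname{cong}(x,D)\le O(\rho)\cdot\operatorname{OPT}(D).$$
*The implied constant is absolute. The algorithm makes at most $n^2JK+1$ calls to Route and at most $t_{\max}$ calls to Test.*

**Theorem 4 (Performance on an Unseen Day).** *Let $D$ and $D'$ be independent, each with independent Poisson entries of unknown means $\mu_i$. Let $x$ be the output of Algorithm 1 on $D$. With probability at least $1-\delta(1+\mu(I))$,*
$$\operatorname{cong}(x,D')\le O(\rho)\cdot\operatorname{OPT}(D')+O(1)\cdot\operatorname{OPT}(D).$$

These theorems are proved in Appendices B, C and D. When $\rho>\log_2 n$, one can use the oblivious policy of [Räc08] in place of Algorithm 1. Together with Theorem 1(b), this determines the optimal ratio on planar networks whenever $\delta\le1/n$ and $\log(1/\delta)\le(\log n)^{O(1)}$.

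> **Algorithm 1: Private Planar Routing**
>
> **Input:** integral demand $D$, privacy level $(\epsilon,\delta)$, and the public partitions of Lemma 2.
>
> 1. Independently for each $i\in I$, draw $\zeta_i\in\{0,\dots,2b\}$ with probability proportional to $\mathrm e^{-\epsilon|\zeta_i-b|/2}$. Set $D^0_i=\max\{0,D_i-\zeta_i\}$. Let $r_i$ be $D_i-D_i^0$ clipped to $[0,2b]$.
> 2. For each $i$, set a weight $z_i=n^{-2}$ and a counter $\kappa_i=0$. The *stage* of $i$ is $\lfloor\kappa_i/K\rfloor$.
> 3. Set $\widehat D=D^0+z$ and $(x,\tau,\mathcal F)=\operatorname{Route}(\widehat D,A)$.
> 4. For each $S\in\mathcal F$ and $a\in\{0,\dots,J-1\}$, let $U$ be the set of pairs in $S$ with stage $a$. If $U\neq\emptyset$:
>    * if $\operatorname{Test}(r(U)-2z(U))$ fires, double $z_i$ for all $i\in U$ and go to line 6;
>    * if $\operatorname{Test}(z(U)/4-r(U))$ fires, halve $z_i$ for all $i\in U$ and go to line 6.
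> 5. **Return** $x$.
> 6. For each $i\in U$, increase $\kappa_i$ by one. If $i$ thereby enters a new stage, reset $z_i$ to $n^{-2}$, or to $0$ if the new stage is $J$. Go to line 3.

### 4.1 Discussion

We explain informally why an additive error of $A$ costs only a factor of $\log A$. Suppose that $\tau$ and $\operatorname{OPT}(D)$ are comparable. An edge $e$ has level $j$ with probability $O(u_e/2^j)$, and then carries extra load $O(2^j\operatorname{OPT})$. Each scale can therefore add $O(\operatorname{OPT})$ to the congestion. The scales fall into three ranges.

* **Well below $1/\operatorname{OPT}$.** The extra load is less than one request. Since requests are counted in integers, these scales together cost only $O(\operatorname{OPT})$.
* **From about $1/\operatorname{OPT}$ to $A/\operatorname{OPT}$.** Too few requests are involved for a private algorithm to see them. Here the dual flows are circulations, so the load bound holds whatever the demand is. There are $O(\log A)$ such scales.
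* **The top scale.** Here the load depends on the quality of $\widehat D$. However, an edge has this level with probability only $O(u_e\operatorname{OPT}/A)$, so $A$ unexpected requests add only $O(\operatorname{OPT})$.

An oblivious policy has no estimate to rely on, and so must continue through all the larger scales.

## 5 Conclusions

We compared private routing policies with policies that ignore the data. On general networks, a constant privacy budget improves the competitive ratio by at most a factor of order $\log\log n$. On planar networks, it improves the ratio from $\Theta(\log n)$ to $\Theta(\log\log n)$, and the dependence on $1/\epsilon$ is only logarithmic.

Several questions remain open. Our upper bound uses planar duality, and we do not know whether it extends to all networks that exclude a fixed minor. It also requires $\delta>0$, whereas the lower bounds include $\delta=0$. Finally, a factor of $\log\log n$ separates the bounds for general networks.

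## Appendix A: Notation

| Notation | Meaning |
|---|---|
| $I$, $u_e$ | Origin-destination pairs and edge capacities (Definition 1) |
| $D$, $\widehat D$ | True demand and estimated demand |
| $\Pi_{s,j}$, $\beta$ | Partition of the faces at scale $2^j$, and its separation constant (Lemma 2) |
| $w_{s,e}$, $R_s(P)$ | Dual flow for edge $e$, and rerouted path (Section 3.2) |
| $\tau$, $h$, $\mathcal F$ | Value of (2), top scale and test family (Definition 6) |
| $A$ | Additive error allowed in each test |
| $D^0$, $r$, $z$ | Coarse estimate, residual demand and estimate of the residual (Algorithm 1) |
| $J$, $K$ | Number of active stages, and updates of a pair per stage |

## Appendix B: Privacy Analysis (Proof of Theorem 2)

We prove that $D^0$ and the sequence of all test outcomes are together $(\epsilon,\delta)$-differentially private. They determine $z$, the counters, $\widehat D$, $\mathcal F$ and the output.

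**Number of tests.** A pair in stage $J$ is never tested. So each pair belongs to the set $U$ of at most $JK$ firing tests, and at most $n^2JK$ tests fire. Line 3 therefore runs at most $n^2JK+1$ times, and there are at most $t_{\max}$ tests. This holds for every sequence of outcomes.

**The coarse estimate.** Changing $D_i$ by one shifts the distribution of $D_i-\zeta_i$ by one. On the common support, probabilities change by a factor of at most $\mathrm e^{\epsilon/2}$. The remaining endpoint has probability at most $\mathrm e^{-\epsilon b/2}\le\delta/2$. Hence releasing $D^0$ is $(\epsilon/2,\delta/2)$-differentially private.

**The tests.** Fix any value of $D^0$. Adjacent demands give clipped residuals $r,r'$ that agree outside one coordinate $i$ and differ there by at most one.

First consider an ideal algorithm in which $\operatorname{Test}(\gamma)$ fires with probability $1-\mathrm e^{-\lambda}$, where $\lambda=\mathrm e^{\eta(\gamma-\theta)}$, for all real $\gamma$. Fix a sequence of outcomes. For each test, let $\lambda$ and $\lambda'$ be the values under $r$ and $r'$. They are equal if $i\notin U$, and otherwise are within a factor $\mathrm e^{\eta}$. The likelihood ratios for firing and for not firing satisfy
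$$\frac{1-\mathrm e^{-\lambda}}{1-\mathrm e^{-\lambda'}}\le \mathrm e^\eta,\qquad \mathrm e^{\lambda'-\lambda}\le \mathrm e^{2\eta\lambda}.$$
The first inequality uses the monotonicity and concavity of $1-\mathrm e^{-\lambda}$. The second uses $\mathrm e^\eta-1\le2\eta$.

Among the tests with $i\in U$, let $F\le JK$ be the number that fire, and let $Y$ be the sum of $\lambda$ over those that do not. The log-likelihood ratio of the sequence is at most $\eta(JK+2Y)$.

Under $r$, each test with $i\in U$ multiplies the running value of $\mathrm e^{Y/2}2^{-F}$ by a factor whose conditional mean is
$$\mathrm e^{-\lambda/2}+\tfrac12(1-\mathrm e^{-\lambda})=1-\tfrac12(1-\mathrm e^{-\lambda/2})^2\le1.$$
Thus $\mathbb E[\mathrm e^{Y/2}]\le2^{JK}$. By Markov's inequality, $Y\le2JK\ln2+2\ln(4/\delta)$ except with probability $\delta/4$. When this bound holds, the log-likelihood ratio is at most
$$4\eta\big(JK+\ln(4/\delta)\big)=\epsilon/2.$$
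The argument is symmetric in $r$ and $r'$, so the ideal tests are $(\epsilon/2,\delta/4)$-differentially private.

For every $\gamma$, the real and ideal firing probabilities differ by at most $\mathrm e^{-\eta\theta}$. The two outcome sequences are therefore within total variation distance $t_{\max}\mathrm e^{-\eta\theta}=\delta/12$. Since
$$\delta/4+(1+\mathrm e^{\epsilon/2})\delta/12\le\delta/2,$$
the real tests are $(\epsilon/2,\delta/2)$-differentially private for every fixed $D^0$. Basic adaptive composition [DR14] adds the parameters of the two parts and completes the proof. ∎

## Appendix C: Performance Analysis (Proof of Theorem 3)

### C.1 Proof of Lemma 4

Every nonnegative vector $q$ satisfies
$$\langle q,B\rangle=\int_0^{\|q\|_\infty}B(\{i:q(i)>t\})\,dt,$$
and likewise for $\widehat D$. Inequalities for the sets in $\mathcal F$ can therefore be integrated to give inequalities for $q^*$ and $q_{e,j}$.

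**(a)** Integration gives $\langle q^*,\widehat D\rangle\le4\langle q^*,B\rangle+A\nu$. By strong duality between (2) and (3), we obtain $\tau\le4\langle q^*,B\rangle$. The total $\ell$-length of an optimal routing of $B$ is at least $\langle q^*,B\rangle$. It is also at most $\operatorname{OPT}(B)\langle\ell,u\rangle\le\operatorname{OPT}(B)$. This proves (a).

**(b)** Assume $B\ne0$. Write
$$v=\operatorname{OPT}(B),\qquad \bar v=\max\{v,\tau\},\qquad j_0=\operatorname{sc}(\bar v)\le h.$$
Fix an edge $e$. Its load is an average over $s$, which we split according to whether $\operatorname{lev}(s,e)<j_0$.

*Levels below $j_0$.* Suppose that $j=\operatorname{lev}(s,e)<j_0$. By Lemma 3(c), the integer $|\langle\omega_P,w_{s,e}\rangle|$ has the same value $n_i$ for all $P\in\mathcal P_i$. By Lemma 3(a), the load on $e$ given $s$ is at most the integer $N_s=\sum_iB_in_i$.

Since $N_s$ does not depend on the paths used, we may evaluate it on an optimal routing of $B$. Lemma 3(b) then gives
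$$N_s\le u_ev+12\cdot2^jv.$$
If $2^jv\le1/24$, integrality gives $N_s\le\lfloor u_ev+1/2\rfloor\le2u_ev$. Otherwise, because $j<j_0$, we have $1/24<2^jv<A$. At most $\log_2(48A)$ values of $j$ satisfy these two inequalities. By (1), the levels below $j_0$ contribute at most
$$2u_ev+\sum_{j:\,1/24<2^jv<A}\frac{\beta u_e}{2^j}\cdot12\cdot2^jv\le\big(2+12\beta\log_2(48A)\big)u_ev.\tag{4}$$

*Levels from $j_0$ to $h$.* These contribute $\langle q,B\rangle$, where $q=q_{e,j_0}$. If $j_0=H$, then $q=0$ because level $H$ never occurs. Otherwise $2^{j_0}\bar v\ge A$, and (1) gives
$$A\|q\|_\infty\le A\cdot\frac{2\beta u_e}{2^{j_0}}\le2\beta u_e\bar v.\tag{5}$$
We also have
$$\tau(h-j_0+1)\le\tau\,2^{h-j_0}\le2\bar v.\tag{6}$$
The last inequality is immediate if $h=j_0$. If $h>j_0$, it follows from $2^{h-1}\tau<A\le2^{j_0}\bar v$.

Let $D^1_i=\sum_{P\in\mathcal P_i}y_P$. Apply Lemma 3(a) and (b) to the flow $y$, and then use (1) and (6):
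$$\langle q,D^1\rangle\le\sum_{j=j_0}^h\mathbb P[\operatorname{lev}(s,e)=j]\,\tau(u_e+12\cdot2^j)\le\tau u_e+12\beta u_e\tau(h-j_0+1)\le(1+24\beta)u_e\bar v.$$
By (2), $\widehat D\le D^1+Z$ with $\|Z\|_1\le A$. Integrating the hypothesis and using (5) gives
$$\langle q,B\rangle\le C\big(\langle q,\widehat D\rangle+A\|q\|_\infty\big)\le C\big(\langle q,D^1\rangle+2A\|q\|_\infty\big)\le C(1+28\beta)u_e\bar v.\tag{7}$$
Adding (4) and (7) and dividing by $u_e$ proves (b). ∎

### C.2 Accuracy of the Demand Estimate

**Lemma 5.** *When Algorithm 1 returns, every $S\in\mathcal F$ satisfies*
$$D(S)\le2\widehat D(S)+A\qquad\text{and}\qquad\widehat D(S)\le4D(S)+A.$$

*Proof.* In an actual run, $D_i-D^0_i=\min\{D_i,\zeta_i\}\in[0,2b]$, so clipping has no effect. Thus $D=D^0+r$, the vector $r$ is integral, and $r(I)\le2bn^2$.

A test fires only if its argument is positive. In particular, doubling requires $2z(U)<r(U)$, so $z_i\le2bn^2$ at all times.

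Let $I_a$ be the set of pairs that ever reach stage $a$. We first show that $r(I_J)=0$. Consider the change in
$$\sum_{i\in U}\big(r_i\log_2z_i-z_i\big)$$
caused by an update in line 4, before any reset. There are two cases.

* A doubling has $z(U)<r(U)/2$, and the change is $r(U)-z(U)\ge r(U)/2$.
* A halving has $z(U)>4r(U)$, and the change is $z(U)/2-r(U)\ge r(U)$.

Sum these changes over all updates in a fixed stage $a<J$. Each pair in $I_{a+1}$ takes part in $K$ of them, so the sum is at least $(K/2)\,r(I_{a+1})$.

The sum also telescopes for each pair. Each $i\in I_a$ starts the stage with $z_i=n^{-2}$ and never exceeds $2bn^2$. It therefore contributes at most $r_i\log_2(2bn^4)+n^{-2}$, and the sum is at most $J\,r(I_a)+1$. Since $K=4J$,
$$r(I_{a+1})\le\tfrac12r(I_a)+\tfrac1{2J}.$$
Iterating gives $r(I_J)\le2^{-J}\cdot2bn^2+1/J\le n^{-2}+1/J<1$. By integrality, $r(I_J)=0$. Thus both $r$ and $z$ vanish on the pairs in stage $J$.

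No test fires in the last pass through line 4, so every argument in that pass is less than $2\theta$. For each $S\in\mathcal F$ and $a<J$, the corresponding set $U$ therefore satisfies
$$r(U)\le2z(U)+2\theta,\qquad z(U)\le4r(U)+8\theta.$$
Summing over $a$ gives $r(S)\le2z(S)+A$ and $z(S)\le4r(S)+A$. The claim follows because $D=D^0+r$, $\widehat D=D^0+z$ and $D^0\ge0$. ∎

### C.3 Putting Everything Together

Lemmas 5 and 4(a) give $\tau\le4\operatorname{OPT}(D)$. Lemma 5 also gives the hypothesis of Lemma 4(b) with $B=D$ and $C=2$. Therefore
$$\operatorname{cong}(x,D)\le\big(10+224\beta+12\beta\log_2(48A)\big)\operatorname{OPT}(D)=O(\rho)\operatorname{OPT}(D).$$
The numbers of calls to Route and Test were bounded in Appendix B. ∎

## Appendix D: Performance on an Unseen Day (Proof of Theorem 4)

We use the monitor argument of [BNS+16]. Let $\widehat D$ and $\mathcal F$ be the final estimate and test family. Let $\mathcal E$ be the event that some $S\in\mathcal F$ has
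$$\mu(S)>6\widehat D(S)+4A.$$
Let $S^*$ be the first such set, and let $S^*=\emptyset$ if there is none. By Appendix B, $S^*$ is an $(\epsilon,\delta)$-differentially private function of $D$.

Put $p_i(D)=\mathbb P[i\in S^*\mid D]$. Since $\mathrm e^\epsilon\le3$, privacy gives $p_i(D)\le3p_i(D+\mathbf 1_i)+\delta$. The Poisson distribution satisfies $\mu_i\,\mathbb E[p_i(D+\mathbf 1_i)]=\mathbb E[D_i\,p_i(D)]$. Summing over $i$ and applying Lemma 5, we obtain
$$\mathbb E[\mu(S^*)]\le3\,\mathbb E[D(S^*)]+\delta\mu(I)\le6\,\mathbb E[\widehat D(S^*)]+3A\,\mathbb P[\mathcal E]+\delta\mu(I).$$
On the other hand, the definition of $S^*$ gives
$$\mathbb E[\mu(S^*)]\ge6\,\mathbb E[\widehat D(S^*)]+4A\,\mathbb P[\mathcal E].$$
All of these expectations are finite, so $\mathbb P[\mathcal E]\le\delta\mu(I)/A\le\delta\mu(I)$.

The demand $D'$ is independent of $\mathcal F$. For a fixed set $S$, Markov's inequality applied to $\exp(D'(S))$ gives
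$$\mathbb P[D'(S)>2\mu(S)+A]\le\exp\big((\mathrm e-1)\mu(S)-2\mu(S)-A\big)\le \mathrm e^{-A}\le\delta/Q.$$
By a union bound, with probability at least $1-\delta(1+\mu(I))$, every $S\in\mathcal F$ satisfies
$$D'(S)\le2\mu(S)+A\le12\widehat D(S)+9A.$$
On this event, apply Lemma 4(b) with $B=D'$ and $C=12$. Since $\tau\le4\operatorname{OPT}(D)$ by Appendix C.3, the theorem follows. ∎
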